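# How Much Dependence Can a Task Create?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng et al. (2026) model a task as a collider of actions. They show that two time segments share the task exactly when they are dependent given the task and four neighboring states. We ask how strong these dependences can be simultaneously, for a task with $q$ values and a trajectory of $N$ segments. When the segments are disconnected, the largest possible sum of the $\binom N2$ conditional mutual informations has order $\log q\cdot\min\{N,\log q\}$, so it eventually stops growing with the horizon. This follows from a level-two inequality for mutual information that holds on every product space. Under arbitrary Markov dynamics the answer becomes $\min\{N,q\}$ up to logarithmic factors, which can be exponentially larger. The upper bounds place no restriction on the state space or the policy. They imply that, for every binary task, detecting half of the pairwise dependences takes nearly $N^2$ trajectories.

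## 1 Introduction

Independent causes become dependent once their common effect is known. Zheng et al. (2026) use this to discover which parts of a trajectory serve which task. Under faithfulness, their Theorem 1 makes every pair of relevant segments dependent given a *band* of nearby states and the task. A single success bit can therefore create $\binom N2$ dependences. The theorem does not address their size, and its authors leave the finite-sample regime open.

Quantitative work on colliders has mostly concerned a few variables or a parametric family. Nguyen et al. (2019) compute collider bias for two binary causes. Uhler et al. (2013) show that nearly unfaithful linear Gaussian models occupy a large volume. Entropic constraints for causal graphs are nonparametric (Steudel & Ay, 2015; Finkelstein et al., 2021). In our problem, however, the entropy of the task can only give a bound linear in $N$ (Remark 1). The pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012) gives a bound free of $N$, but only after further conditioning on a constant fraction of the variables.

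The closest results come from the analysis of Boolean functions. Condition uniform bits on an event of probability $p$. The level-two inequality then bounds the sum of squared pair correlations by $O(\log^2(e/p))$ (Kahn et al., 1988; O'Donnell, 2014). On general product spaces this inequality fails, and its known replacements assume that the event is *global*, meaning insensitive to fixing a few coordinates (Keevash et al., 2024; Keller et al., 2023). Tasks need not be global, and trajectories need not be product spaces. This leads to our question:

<p align="center"><i>How much pairwise dependence can one task create along a trajectory?</i></p>

**Contributions.** We prove a level-two inequality for mutual information that needs no globalness assumption, and use it to find the exact order for disconnected segments (*Section 3*). We then show that temporal memory changes the answer exponentially, and determine the new answer up to logarithmic factors (*Section 4*). These results yield sample-size lower bounds for band tests that hold in each individual model (*Section 5*). For a binary task, the best earlier general bound that we know is $O(N)$. We obtain $O(1)$ for disconnected segments and $O(\log^8N)$ for all dynamics.

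## 2 Preliminaries

We use the model of Zheng et al. (2026). A state $s_t$ produces an action $a_t$, and together they produce $s_{t+1}$, with independent noises. At a disconnected boundary, $s_{t+1}$ is drawn afresh. Thus the states form a Markov chain, which we allow to take values in any standard Borel spaces. A task $g$ is a possibly noisy function of the actions.

Time is divided into $N\ge2$ segments of length $L\ge2$. Put

$$Y_k=s_{kL},\qquad W_k=(s_{kL-1},s_{kL+1}),\qquad W=(W_1,\dots,W_N),$$

with $s_{NL+1}$ constant. The band conditioning set for segments $k<v$ is $(W_k,W_v,g)$. The Markov property gives two facts.

- **(P1)** Given $W$, the $Y_k$ are independent, and the law $\nu_k$ of $Y_k$ depends only on $W_k$.
- **(P2)** $W_1,\dots,W_N$ is a Markov chain.

Logarithms are natural, and $c,C>0$ denote absolute constants.

**Definition 1 (Total band dependence).** Let

$$J_{kv}(g)=I(Y_k;Y_v\mid W_k,W_v,g),\qquad \mathcal D(g)=\sum_{k<v}J_{kv}(g).$$

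For an event $G$, let $J_{kv}(G)$ be $I(Y_k;Y_v\mid W_k,W_v)$ computed under $P(\cdot\mid G)$, and let $\mathcal D(G)=\sum_{k<v}J_{kv}(G)$.

The event version describes, for example, a dataset of successful demonstrations. Both versions are unchanged if states are replaced by invertible observations of them.

**Definition 2 (Size of a task).** A task has *size at most $q$* if its law given the trajectory has a density $\kappa(x\mid\text{trajectory})\le\bar\kappa(x)$, with respect to a fixed measure, where $\int\bar\kappa\le q$. We always take $q\ge2$.

A task with $q$ values has size at most $q$. A score in $[0,R]$ plus $\mathcal N(0,\sigma^2)$ noise has $\int\bar\kappa=1+R/(\sigma\sqrt{2\pi})$. The logarithm of the smallest such integral is the maximal leakage of Issa et al. (2020).

**Remark 1 (Why not entropy?).** Let the states be independent fair bits. Let $g$ reveal all the $Y_k\oplus Y_1$ with probability $1/N$, and be blank otherwise. Then $H(g)\le2\log2$, while $\mathcal D(g)=\frac{N-1}2\log2$.

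Our baseline is the classical chain-rule bound, in the style of Chow and Liu (1968).

**Proposition 1.** *If $P(G)=p$, the sum of $J_{kv}(G)$ over the edges of any forest on $[N]$ is at most $\log(1/p)$. Hence $\mathcal D(G)\le\frac N2\log(1/p)$, and $\mathcal D(g)\le\frac N2\log q$ for tasks of size at most $q$.*

## 3 Bounding Dependence across Disconnected Segments

### 3.1 A Level-Two Inequality on Arbitrary Spaces

**Theorem 1.** *Let $X_1,\dots,X_N$ be independent random variables in arbitrary standard Borel spaces, and let $G$ be an event of probability $p>0$. Then*

$$\sum_{k<v}I(X_k;X_v\mid G)\le C\log^2(e/p).$$

**Proof Sketch.** Reveal a random subset of the variables. By the pinning lemma, little pairwise dependence remains. We then show that forgetting the revealed values restores at most the product of the divergences of the two variables from their priors, plus a multiple of the remaining dependence. The divergences sum to about $\log(1/p)$, so their products sum to about $\log^2(1/p)$. The full proof is in Appendices A.2 and A.3.

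**Implication.** The order is sharp, as one sees by conditioning $m$ fair bits to be equal. For uniform signs, Pinsker's inequality and the level-one inequality turn Theorem 1 into the classical level-two inequality, up to its constant. Hambardzumyan and Li (2020) asked whether the entropic proof at level one (Impagliazzo et al., 2014) extends to higher levels. Our argument gives an entropic proof at level two.

### 3.2 From Independent Variables to Trajectories

Say that the process has *memory $r\ge1$* if the pairs $(W_k,Y_k)$ are mutually independent along every index set whose gaps exceed $r$. This holds if every $r$ consecutive segment boundaries include a disconnected one.

**Theorem 2.** *Under memory $r$, every task of size at most $q$ satisfies*

$$\mathcal D(g)\le Cr^2\log^2q.$$

*Over models with all segment boundaries disconnected and tasks with at most $q$ values, the supremum of $\mathcal D(g)$ is $\Theta(\log q\cdot\min\{N,\log q\})$.*

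**Implication.** A task shares a fixed amount of dependence among all pairs. With disconnected segments, at most $C\lambda^{-1}\log^2q$ pairs can have $J_{kv}\ge\lambda$, however many segments are relevant. So no choice of mechanisms makes faithfulness hold with a uniform margin over a long task. By comparison, one hidden binary common cause can give every pair a full bit.

## 4 Bounding Dependence under Arbitrary Dynamics

### 4.1 The Effect of Memory

The band blocks every path through the dynamics, so one might expect the same answer for connected trajectories. It is in fact very different.

**Theorem 3.** *For arbitrary dynamics, every event $G$ of positive probability and every task of size at most $q$ satisfy*

$$\mathcal D(G)\le\frac{C\log^8N}{P(G)},\qquad \mathcal D(g)\le\min\Big\{Cq\log^8N,\ \frac N2\log q\Big\}.$$

*Conversely, for all integers $N,q,L\ge2$, some finite-state model has a task with at most $q$ values and $\mathcal D(g)\ge c\min\{N,q\}$.*

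**Proof Sketch.** For the lower bound, the task points to a slowly changing bit that flipped briefly at some segment $K$, and it constrains the state there. Two bands then reveal whether $K\in\{k,v\}$, but the unknown starting value of the bit conceals which of the two it is. That uncertainty couples segment $K$ to almost every other segment. The masking is the one used in private simultaneous-message protocols (Feige et al., 1994).

For the upper bound, we reduce all excess dependence to uncertainty of this kind. We then resample the past of the chain to show that much of it can occur only on an unlikely event (Appendices A.4 and A.5).

**Implication.** At $q=N$, memory raises the largest total from order $\log^2N$ to at least order $N$. For a binary task, the average pair still carries only $O(N^{-2}\log^8N)$ information, with no assumption of mixing or stationarity.

### 4.2 Noisy Tasks

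Label noise removes the dependence on the horizon altogether.

**Theorem 4.** *Suppose each value of $g$ has probability at least $\varepsilon$ given the trajectory. Then, for arbitrary dynamics and every $N$,*

$$\mathcal D(g)\le34\,\varepsilon^{-3}.$$

**Proof Sketch.** Expand the task probabilities orthogonally in the $Y_k$. Bessel's inequality controls the pair terms. A maximal inequality for Markov chains controls the products of single terms (Appendix A.6).

**Discussion on Assumptions.** None of our upper bounds uses faithfulness. The lower bounds use finite state spaces, where $\mathcal D$ is continuous in the conditional probability tables. Faithful tables are dense (Meek, 1995), so the lower bounds also hold within faithful models.

## 5 Testing from Finitely Many Trajectories

Fix a model and a task. Let $P_{kv}$ be the joint law of $Y_k$, $Y_v$ and the band. Let $P^0_{kv}$ keep the joint law of each of $Y_k,Y_v$ with the band, but make the two independent given it. A *band test of level $\delta$* sees $n$ independent copies of these variables and rejects with probability at most $\delta$ under $P^0_{kv}$. The test may know the model.

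**Corollary 1.** *Every band test of level $\delta$ has power at most $2\delta+2nJ_{kv}(g)$. If such tests, with $\delta\le1/8$, reject half of all pairs in expectation, then*

$$n\ge\frac{N(N-1)}{16\,\mathcal D(g)}.$$

**Implication.** For every binary task, this is $\Omega(N^2)$ under bounded memory or fixed label noise, and $\Omega(N^2/\log^8N)$ in general. The conclusion applies to any estimator of conditional mutual information calibrated at that level.

The barrier concerns pairwise tests. Algorithm 1 of Zheng et al. needs only one rejection per relevant segment, and other statistics can do better. For example, let $g$ be the majority of independent fair bits $Y_1,\dots,Y_N$, with $N$ odd. By symmetry and Theorem 2, each band test has power at most $2\delta+O(n/N^2)$. Yet each $Y_k$ has correlation $\Theta(N^{-1/2})$ with $g$, so marginal tests detect all of them from $O(N\log N)$ trajectories.

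## 6 Conclusion and Discussion

The pairwise dependence created by a task is limited by the size of the task. The limit is quadratic in $\log q$ for disconnected segments and nearly linear in $q$ under arbitrary dynamics. The first rate is sharp up to constants. The second is sharp only up to logarithms, and we have not optimized the exponent $8$. In particular, we do not know whether $\mathcal D(g)$ is bounded by an absolute constant for all noiseless binary tasks under all dynamics.

## References

- Chow, C. and Liu, C. Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inf. Theory*, 1968.
- Feige, U., Kilian, J., and Naor, M. A minimal model for secure computation. *STOC*, 1994.
- Finkelstein, N., Zjawin, B., Wolfe, E., Shpitser, I., and Spekkens, R. Entropic inequality constraints from e-separation relations in directed acyclic graphs with hidden variables. *UAI*, 2021.
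- Hambardzumyan, L. and Li, Y. Chang's lemma via Pinsker's inequality. arXiv:2005.10830, 2020.
- Impagliazzo, R., Moore, C., and Russell, A. An entropic proof of Chang's inequality. *SIAM J. Discrete Math.*, 2014.
- Issa, I., Wagner, A., and Kamath, S. An operational approach to information leakage. *IEEE Trans. Inf. Theory*, 2020.
- Kahn, J., Kalai, G., and Linial, N. The influence of variables on Boolean functions. *FOCS*, 1988.
- Keevash, P., Lifshitz, N., Long, E., and Minzer, D. Hypercontractivity for global functions and sharp thresholds. *J. Amer. Math. Soc.*, 2024.
- Keller, N., Lifshitz, N., and Marcus, O. Sharp hypercontractivity for global functions. arXiv:2307.01356, 2023.
- Meek, C. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.
- Mironov, I. Rényi differential privacy. *CSF*, 2017.
- Montanari, A. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
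- Nguyen, T. Q., Dafoe, A., and Ogburn, E. The magnitude and direction of collider bias for binary variables. *Epidemiologic Methods*, 2019.
- O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- Ordentlich, O. and Polyanskiy, Y. Strong data processing constant is achieved by binary inputs. *IEEE Trans. Inf. Theory*, 2022.
- Raghavendra, P. and Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- Rota, G.-C. An "Alternierende Verfahren" for general positive operators. *Bull. Amer. Math. Soc.*, 1962.
- Steudel, B. and Ay, N. Information-theoretic inference of common ancestors. *Entropy*, 2015.
- Uhler, C., Raskutti, G., Bühlmann, P., and Yu, B. Geometry of the faithfulness assumption in causal inference. *Ann. Statist.*, 2013.
- Zheng, Y., Feng, F., Li, Y., Xie, S., Murphy, K., and Zhang, K. From generalist to specialist representation. arXiv:2605.12733, 2026.

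## Appendix A. Proofs

### A.1 Notation and Proof of Proposition 1

Write $D(\cdot\|\cdot)$ for relative entropy. For an event $G$, put $p=P(G)$ and $Q=P(\cdot\mid G)$. Unsubscripted expectations are under $P$. We freely add independent randomness to the probability space. For any random variable $\theta$,

$$E_Q\big[1/P(G\mid\theta)\big]\le1/p.\tag{1}$$

**From events to tasks.** Let $G_x$ be an event with probability $\kappa(x\mid\text{trajectory})/\bar\kappa(x)$ given the trajectory, and put $p_x=P(G_x)$. Conditioning on $G_x$ and conditioning on $g=x$ give the same trajectory law. The marginal density of $g$ is $p_x\bar\kappa(x)$. Therefore

$$\mathcal D(g)=E_{x\sim g}\,\mathcal D(G_x),\qquad E_{x\sim g}[1/p_x]\le q.\tag{2}$$

By Jensen's inequality, any bound on $\mathcal D(G)$ that is increasing and concave in $1/p$ holds for $\mathcal D(g)$ with $q$ in place of $1/p$. This applies to $\log u$, $\log^2(eu)$ and $u$ on $[1,\infty)$.

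**Proof of Proposition 1.** For $S\subseteq[N]$, let $\nu_S=\bigotimes_{k\in S}\nu_k$ and

$$F(S)=E_Q\,D(Q_{Y_S\mid W}\,\|\,\nu_S).$$

The density of $Q_{Y_S\mid W}$ is at most $1/P(G\mid W)$. Hence (1) and Jensen's inequality give $0\le F(S)\le\log(1/p)$. For distinct $k,v\notin S$, the chain rule gives

$$F(S+k)-F(S)=E_Q\,D(Q_{Y_k\mid W,Y_S}\,\|\,\nu_k)\ge0,$$

$$F(S+k+v)-F(S+k)-F(S+v)+F(S)=I_Q(Y_k;Y_v\mid W,Y_S)\ge0.\tag{3}$$

Since $\nu_k$ depends only on $W_k$, convexity gives

$$J_{kv}(G)\le E_Q\,D(Q_{Y_k\mid W_k,W_v,Y_v}\,\|\,\nu_k)\le F(\{k,v\})-F(\{v\}).$$

Root the forest and list each vertex after its parent. If $v$ is the parent of $k$, then (3) bounds the last expression by the increment of $F$ when $k$ joins the list. The increments sum to $F([N])\le\log(1/p)$.

The $N$ spanning stars cover each pair twice, which bounds $\mathcal D(G)$. Equation (2) then bounds $\mathcal D(g)$. ∎

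### A.2 Removing a Conditioning Variable

Fix $0<\tau\le1/4$ and define

$$\varphi(u)=u\log u-u+1,\qquad\psi(u)=\max(1,u)^{4\tau}\varphi(u),\qquad\chi(u)=u\,\frac{u^\tau-1}{\tau}-u+1.$$

The inequality $\log u\ge2(1-u^{-1/2})$ gives $\varphi(u)\ge(\sqrt u-1)^2$. Hence

$$(\sqrt u-\sqrt{u'})^2\le2\varphi(u)+2\varphi(u').\tag{4}$$

**Lemma 1.** *Let $U,V\ge0$ have means $\lambda,\mu\in(0,\infty)$. Let $m=E[UV]<\infty$ and $\rho=m/(\lambda\mu)$. Then*

$$\lambda\mu\,\chi(\rho)\le C\big(E[\psi(U)\psi(V)]+E\psi(U)\,E\psi(V)\big),$$

*with $C$ independent of $\tau$.*

*Proof.* By symmetry, assume $\lambda\ge\mu$.

*Case 1: $\rho\le4^{12}$.* Let $\Delta(x,y)=(x-y)^2/(x+y)$, with $\Delta(0,0)=0$. This function is jointly convex and homogeneous of degree one. Since $(\rho^\tau-1)/\tau\le\rho-1$,

$$\lambda\mu\,\chi(\rho)\le\lambda\mu(\rho-1)^2=(1+\rho)\,\Delta(m,\lambda\mu).$$

Let $(U',V')$ be an independent copy of $(U,V)$. Jensen's inequality gives

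$$\Delta(m,\lambda\mu)\le\tfrac12E\,\Delta(UV+U'V',\ UV'+U'V)=\tfrac12E\big[\Delta(U,U')\,\Delta(V,V')\big].$$

The equality holds because the two arguments have difference $(U-U')(V-V')$ and sum $(U+U')(V+V')$. By (4),

$$\Delta(u,u')\le2(\sqrt u-\sqrt{u'})^2\le4\psi(u)+4\psi(u').$$

Expanding the product finishes this case.

In the remaining cases we use $\lambda\mu\,\chi(\rho)\le m\rho^\tau\log\rho$, which holds for $\rho\ge1$.

*Case 2: $\rho>4^{12}$ and $\lambda<\rho^{-2/3}$.* Here $m\le\rho^{-1/3}$, so the left side is at most $\rho^{-1/12}\log\rho\le12$. On the right, $E\psi(U)\,E\psi(V)\ge\varphi(\lambda)\varphi(\mu)\ge\varphi(1/2)^2$.

*Case 3: $\rho>4^{12}$ and $\lambda\ge\rho^{-2/3}$.* Let $\mathcal E=\{U\ge\rho\lambda/4,\ V\ge\rho\mu/4\}$. Failure of either inequality contributes at most $m/4$ to $E[UV]$, so $m\le2E[UV1_{\mathcal E}]$.

On $\mathcal E$ we have $U\ge\rho^{1/3}/4\ge\rho^{1/4}\ge64$. Thus

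$$U\rho^\tau\log\rho\le4U^{1+4\tau}\log U\le8\psi(U).$$

Also $V\ge4\mu$ on $\mathcal E$, so (4) and Jensen's inequality give

$$V\le4(\sqrt V-\sqrt\mu)^2\le8\psi(V)+8E\psi(V).$$

Multiply these two bounds and take expectations. ∎

The next lemma is in the spirit of bounds on data-processing constants by Hellinger diameter (Ordentlich & Polyanskiy, 2022). Its first step is the weak triangle inequality for Rényi divergences (Mironov, 2017).

**Lemma 2.** *Suppose the laws of $X$ and $Y$ given $\theta$ have densities $U_\theta$ and $V_\theta$ with respect to fixed probability measures $\nu$ and $\nu'$. Put $d=\int\psi(U_\theta)\,d\nu$ and $d'=\int\psi(V_\theta)\,d\nu'$. Then*

$$I(X;Y)\le(1+1/\tau)\,I(X;Y\mid\theta)+C\big(E[dd']+E[d]\,E[d']\big).$$

*Proof.* Assume the right side is finite. Let

$$R=P_{XY},\qquad R_1=E[P_{X\mid\theta}\otimes P_{Y\mid\theta}],\qquad R_0=P_X\otimes P_Y.$$

With respect to $\nu\otimes\nu'$, the last two laws have densities $E[U_\theta(x)V_\theta(y)]$ and $EU_\theta(x)\,EV_\theta(y)$. In particular, $\rho=dR_1/dR_0$ exists.

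By convexity, $D(R\|R_1)\le I(X;Y\mid\theta)$. The variational formula for relative entropy, followed by $\log u\le u-1$, gives

$$\tau E_R\log\rho\le D(R\|R_1)+\log E_{R_1}\rho^\tau\le D(R\|R_1)+\tau\int\chi(\rho)\,dR_0.$$

Now use $I(X;Y)=D(R\|R_1)+E_R\log\rho$. Bound the last integral by applying Lemma 1 at each $(x,y)$ and integrating against $\nu\otimes\nu'$. ∎

### A.3 Proofs of Theorems 1 and 2

**Lemma 3.** *Assume (P1), and let $h\ge\log(e/p)$. There are nonnegative random variables $d_1,\dots,d_N$ whose sum $A$ satisfies*

$$E_QA^4\le Ch^4,\qquad Q(A>22h)\le e^{-7h},$$

*and for which*

$$\mathcal D(G)\le Ch^2+C\sum_{k<v}E_Q\Big[E_Q[d_k\mid W_k,W_v]\;E_Q[d_v\mid W_k,W_v]\Big].\tag{5}$$

*Proof.* *Step 1: pinning.* Let $S$ contain each index with probability $u$, independently of everything else. Put $\Phi(u)=E_SF(S)$. By (3),

$$\Phi''(u)=2\sum_{k<v}y_{kv},\qquad y_{kv}=E_S\,I_Q(Y_k;Y_v\mid W,Y_{S\setminus\{k,v\}}).$$

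We have $\Phi(0)=0$, $\Phi'(0)\ge0$ and $\Phi(1)\le h$. Taylor's formula therefore gives $\int_0^1(1-u)\Phi''(u)\,du\le h$. Since $\Phi''\ge0$, we can fix $u\le1/2$ with $\sum y_{kv}\le4h/3$.

*Step 2: the divergences.* Let $\tau=1/(32h)$, $\theta=(S,W,Y_S)$ and $\Lambda=1/P(G\mid\theta)$. Under $Q$, the law of $Y_{S^c}$ given $\theta$ has density at most $\Lambda$ with respect to $\nu_{S^c}$. Its marginal densities $U_k$ are thus at most $\Lambda$. Relative entropy to a product measure is superadditive, so

$$\sum_{k\notin S}\int\varphi(U_k)\,d\nu_k\le\log\Lambda.$$

Set $d_k=\int\psi(U_k)\,d\nu_k$ for $k\notin S$. Set $d_k=0$ if $k\in S$ or $P(G\mid\theta)=0$. Then $A\le\Lambda^{1/(8h)}\log\Lambda$.

By (1), $Q(\log\Lambda>h+x)\le e^{-x}$. Since $h\ge1$,

$$E_QA^4\le\int_0^\infty e^{(1+x)/2}(h+x)^4e^{-x}\,dx\le Ch^4.$$

If $\log\Lambda\le8h$, then $A\le8eh<22h$. This gives the tail bound.

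*Step 3: removing $\theta$.* Fix $k<v$. Apply Lemma 2 under $Q$, conditionally on $(W_k,W_v)$ and on the event $\{k,v\notin S\}$. That event is independent of the trajectory and has probability at least $1/4$. Averaging over $(W_k,W_v)$ gives

$$J_{kv}(G)\le(1+32h)y_{kv}+CE_Q[d_kd_v]+CE_Q\Big[E_Q[d_k\mid W_k,W_v]\,E_Q[d_v\mid W_k,W_v]\Big].$$

Sum over pairs and use $\sum_{k<v}E_Q[d_kd_v]\le E_QA^2\le Ch^2$. ∎

**Proof of Theorem 1.** Apply Lemma 3 with $Y_k=X_k$, constant $W$, and $h=\log(e/p)$. The sum in (5) is at most $(E_QA)^2\le Ch^2$. ∎

**Proof of Theorem 2.** Pairs at a fixed distance form a forest. By Proposition 1, pairs with $v-k\le r$ therefore contribute at most $r\log(1/p)$ to $\mathcal D(G)$.

For the other pairs, put $X_k=(W_k,Y_k)$. The chain rule gives $J_{kv}(G)\le I(X_k;X_v\mid G)$. Mark each index independently with probability $1/(4r)$, and keep the marked indices with no other mark within distance $r$. Theorem 1 applies to every possible kept set. A pair with $v-k>r$ is kept with probability at least

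$$(4r)^{-2}\big(1-1/(4r)\big)^{4r}\ge c/r^2.$$

Averaging over the marks gives $\mathcal D(G)\le Cr^2\log^2(e/p)$. Equation (2) and Proposition 1 now give the upper bounds.

For the lower bound, let $m=\min\{N,1+\lfloor\log_2q\rfloor\}$ and $b=\lfloor q^{1/(m-1)}\rfloor\ge2$. Take independent uniform states in $\mathbb Z_b$, actions $a_t=s_t$, and $g=(Y_k-Y_1)_{2\le k\le m}$. This task has at most $q$ values. Since $\lfloor x\rfloor\ge\sqrt x$ for $x\ge2$,

$$\mathcal D(g)=\binom m2\log b\ge\frac m4\log q.\qquad∎$$

### A.4 Concealing a Time Index in a Markov Chain

Put $\ell=\log(eN)$.

**Lemma 4.** *Assume (P2), and let $K$ be any random variable in $\{0,\dots,N\}$. For $1\le k<v\le N$, put*

$$\alpha_{kv}=Q(K=k\mid W_k,W_v),\qquad\beta_{kv}=Q(K=v\mid W_k,W_v).$$

*Then $\Theta:=E\big[1_G\sum_{k<v}\alpha_{kv}\beta_{kv}\big]\le C\ell^6$.*

*Proof.* We fix $[0,1]$-valued versions of all conditional $Q$-probabilities and evaluate them as functions of $(W_k,W_v)$ on the whole space. Quantities indexed by $K$ are zero when $K=0$.

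*Step 1: separating scales.* Let

$$X=1+\sum_{k<v}\alpha_{kv}\beta_{kv}+\sum_{v>K}\beta_{Kv}+\sum_{k<K}\alpha_{kK}.$$

Then $1\le X\le N^2$. Each of the three sums has integral $\Theta$ over $G$. The $O(\ell)$ events $G_i=G\cap\{2^i\le X<2^{i+1}\}$ therefore satisfy

$$\sum_i2^iP(G_i)\le1+3\Theta.\tag{6}$$

Put $\alpha^i_{kv}=Q(K=k,G_i\mid W_k,W_v)$ and $\beta^j_{kv}=Q(K=v,G_j\mid W_k,W_v)$. Fix $i$, $j$ and $b\in(0,1)$, and define

$$\eta_{kv}=b\,1\{b<\beta^j_{kv}\le2b\},\qquad w_{kv}=\alpha^i_{kv}1\{\eta_{kv}>0\},\qquad R_k=\sum_{v>k}\eta_{kv}.$$

We will bound

$$\Theta_{ijb}:=E\Big[1_G\sum_{k<v}\alpha^i_{kv}\eta_{kv}\Big]=E[1_{G_i}R_K].$$

For this purpose, let

$$Z_{kv}=\sum_{k'\le k}w_{k'v},\qquad\gamma_{kv}=E\Big[\frac1{1+Z_{kv}}\,\Big|\,W_{\ge k}\Big],\qquad\Gamma_k=\sum_{v>k}\eta_{kv}\gamma_{kv}.$$

The variable $Z_{kv}$ is a function of $(W_{\le k},W_v)$. By (P2), $\gamma_{kv}$ is therefore a function of $(W_k,W_v)$ alone.

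*Step 2: an upper bound for $\Gamma_K$.* Put $B_v=\sum_{k<v}w_{kv}\gamma_{kv}$. Since $w_{kv}$, $\eta_{kv}$ and $\gamma_{kv}$ are functions of $(W_k,W_v)$,

$$E[1_{G_i}\Gamma_K]=E\Big[1_G\sum_{k<v}w_{kv}\gamma_{kv}\eta_{kv}\Big]\le E\Big[1_G\sum_{k<v}w_{kv}\gamma_{kv}\beta^j_{kv}\Big]=E[1_{G_j}B_K].$$

Fix $v$ and reveal the chain backward. The $k$th term of $B_v$ is known from $W_{\ge k}$. For $k<v$,

$$E\Big[\sum_{k'\le k}w_{k'v}\gamma_{k'v}\,\Big|\,W_{\ge k}\Big]=E\Big[\sum_{k'\le k}\frac{w_{k'v}}{1+Z_{k'v}}\,\Big|\,W_{\ge k}\Big]\le\ell,$$

because the inner sum is at most $\log(1+Z_{kv})\le\log N$.

We now use Khasminskii's moment argument. Bound $B_v^n$ by $n!$ times the sum over monotone $n$-tuples of indices, and condition successively. This gives $EB_v^n\le n!\,\ell^n$, so $Ee^{B_v/(2\ell)}\le2$. A union bound gives $P(\max_vB_v>8\ell^2)\le N^{-3}$. Since $B_v\le N$,

$$E[1_{G_i}\Gamma_K]\le8\ell^2P(G_j)+N^{-2}.\tag{7}$$

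*Step 3: a lower bound for $\Gamma_K$.* On $G_i$, for every $k$,

$$\sum_{v>k}\eta_{kv}Z_{kv}\le b\sum_{k'<v}w_{k'v}=\sum_{k'<v}\alpha^i_{k'v}\eta_{k'v}\le X\le2^{i+1}.$$

By Cauchy–Schwarz, on $G_i$,

$$\sum_{v>k}\frac{\eta_{kv}}{1+Z_{kv}}\ge\frac{R_k^2}{R_k+2^{i+1}}.$$

Let $\pi_k=P(G_i\mid W_{\ge k})$ and $\pi=\min_k\pi_k$. Conditioning on $W_{\ge k}$, which determines $R_k$ and the $\eta_{kv}$, gives $\Gamma_k\ge\pi_kR_k^2/(R_k+2^{i+1})$. On $G_i$ we also have $R_K\le X\le2^{i+1}$. Hence

$$\pi R_K^2\le2^{i+2}\,\Gamma_K\quad\text{on }G_i.\tag{8}$$

Stopping the backward revelation at the first $k$ with $\pi_k\le x$ shows that $P(G_i,\pi\le x)\le x$. Put $G'=G_i\cap\{\pi>1/N\}$. Integrating this tail bound, and using $R_K\le N$, gives

$$E[1_{G'}/\pi]\le\ell,\qquad E[1_{G_i\setminus G'}R_K]\le1.$$

Cauchy–Schwarz, (7), (8) and $2^i\le N^2$ now yield

$$\Theta_{ijb}\le1+\big(\ell\,E[1_{G_i}\pi R_K^2]\big)^{1/2}\le C\ell^{1/2}+C\ell^{3/2}\big(2^iP(G_j)\big)^{1/2}.\tag{9}$$

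*Step 4: summing scales.* Write $\Theta=\sum_{i,j}E\big[1_G\sum_{k<v}\alpha^i_{kv}\beta^j_{kv}\big]$, and consider the part with $i\le j$. Terms with $\beta^j_{kv}\le N^{-2}$ contribute $O(\ell)$ in total. The rest are covered by $O(\ell)$ dyadic values of $b$, with $\beta^j_{kv}\le2\eta_{kv}$ at the relevant value.

Sum (9) over these $b$ and over $i\le j$. By (6) and Cauchy–Schwarz, this part of $\Theta$ is at most

$$C\ell^{7/2}+C\ell^{5/2}\sum_j\big(2^jP(G_j)\big)^{1/2}\le C\ell^{7/2}+C\ell^3\sqrt{1+3\Theta}.$$

Reversing time preserves (P2) and $X$, and exchanges $\alpha$ with $\beta$. So the same bound holds for the part with $i>j$. Thus $\Theta\le C\ell^{7/2}+C\ell^3\sqrt{1+3\Theta}$, which implies $\Theta\le C\ell^6$. ∎

### A.5 Proof of Theorem 3

**Upper bound.** If $p\le N^{-2}$, Proposition 1 gives $p\,\mathcal D(G)\le\frac N2p\log(1/p)\le1$.

Otherwise apply Lemma 3 with $h=\log(eN^2)$. Using fresh randomness, set $K=k$ with probability $d_k1\{A\le22h\}/(22h)$, and set $K=0$ with the remaining probability. Then

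$$E_Q[d_k\mid W_k,W_v]\le22h\,\alpha_{kv}+\epsilon_{kv},\qquad E_Q[d_v\mid W_k,W_v]\le22h\,\beta_{kv}+\epsilon_{kv},$$

where $\epsilon_{kv}=E_Q[A1\{A>22h\}\mid W_k,W_v]$. By Lemma 3,

$$E_Q\epsilon_{kv}^2\le(E_QA^4)^{1/2}\,Q(A>22h)^{1/2}\le Ch^2N^{-7}.$$

So all terms involving the $\epsilon_{kv}$ add at most $Ch^2$ to (5). Lemma 4 gives

$$p\,\mathcal D(G)\le Ch^2(1+\Theta)\le C\log^8N.$$

The bounds for tasks follow from (2) and Proposition 1.

**Lower bound.** Put $m=\min\{N,q-1\}$. If $m<6$, independent fair bits with $g=Y_1\oplus Y_2$ suffice. Assume $m\ge6$.

For $t$ in segment $k$, let $a_t=s_t=(z_k,y_t)$. The $y_t$ are independent fair bits, and $z_k\in\{0,1\}^m$ evolves independently of them. The coordinates of $z$ are independent and start uniformly. Each flips with probability $1/m$ at each of the first $m-1$ segment boundaries, and is constant afterwards.

Say that a coordinate has a *blip at* $K\in\{2,\dots,m-2\}$ if it flips only on entering segments $K$ and $K+2$. A given coordinate has a blip with probability

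$$(m-3)\,m^{-2}(1-1/m)^{m-3}\ge\frac1{2em}.$$

Set $g=j$ if $j$ is the first coordinate with a blip and $y_{KL}=1$ at its location $K$. Otherwise set $g=0$. This task has $m+1\le q$ values, and $P(g\ne0)\ge\frac12(1-e^{-1/(2e)})$.

Condition on $g=j\ne0$. The location $K$ and the starting value of coordinate $j$ are uniform, independent of each other, and independent of the other coordinates. Given these, all the $y_t$ except $y_{KL}=1$ remain independent and fair.

Fix $k\ge2$ and $k+2\le v\le m-2$. The bands reveal $z_k,z_{k+1},z_v,z_{v+1}$, together with bits $y_t$ that the task never reads. They determine the event

$$\{z^j_k=z^j_{k+1}\ne z^j_v=z^j_{v+1}\}=\{K\in\{k,v\}\},$$

which has conditional probability $2/(m-3)$. On this event, the two locations explain the bands with opposite starting values, so they are equally likely. Hence $(y_{kL},y_{vL})$ equals $(1,1)$, $(1,0)$, $(0,1)$ with probabilities $\frac12,\frac14,\frac14$. This law has a fixed mutual information $\iota>0$.

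There are $\binom{m-4}2$ such pairs, so

$$\mathcal D(g)\ge P(g\ne0)\binom{m-4}2\frac{2\iota}{m-3}\ge cm.\qquad∎$$

### A.6 Proof of Theorem 4

Fix a value $j$ with probability $p_j$, and let $f=P(g=j\mid W,Y)\in[\varepsilon,1]$. Given $W$, take the orthogonal Efron–Stein decomposition $f=\sum_Sf_S$ with respect to $\bigotimes_k\nu_k$ (O'Donnell, 2014, Chapter 8). Each $f_S$ depends on $Y$ only through $Y_S$ and has mean zero in each of those variables. With $\|\cdot\|$ the $L^2$ norm in the $Y$ variables,

$$\sum_S\|f_S\|^2\le1,\qquad E\sum_S\|f_S\|^2=Ef^2\le p_j.\tag{10}$$

Fix $k<v$. For $S\subseteq\{k,v\}$, let $\bar f_S$ be the average of $f_S$ over $W$ given $(W_k,W_v)$, and write $\bar f_0$ for $\bar f_\emptyset$. By (P1), the density of $(Y_k,Y_v)$ given $(W_k,W_v,g=j)$ is $(\bar f_0+\bar f_k+\bar f_v+\bar f_{kv})/\bar f_0$. Bounding relative entropy by the chi-squared divergence gives

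$$p_jJ_{kv}(\{g=j\})\le E\left[\bar f_0\iint\frac{(\bar f_{kv}-\bar f_k\bar f_v/\bar f_0)^2}{(\bar f_0+\bar f_k)(\bar f_0+\bar f_v)}\,d\nu_k\,d\nu_v\right]\le\frac2{\varepsilon^3}E\big[\|\bar f_{kv}\|^2+\|\bar f_k\|^2\|\bar f_v\|^2\big].$$

By Jensen's inequality and (10), the terms $E\|\bar f_{kv}\|^2$ sum to at most $p_j$.

For the products, put $M_v=\max_{k<v}E[\|f_v\|\mid W_k,W_v]$. Since $\|\bar f_v\|$ is a function of $(W_k,W_v)$,

$$E\big[\|\bar f_k\|^2\|\bar f_v\|^2\big]\le E\big[\|f_k\|^2\|\bar f_v\|^2\big]\le E\big[\|f_k\|^2M_v^2\big].$$

By (10), these terms sum to at most $\sum_vEM_v^2$.

To bound $M_v$ we use the device of Rota (1962). By (P2), for $k<v$,

$$E[\|f_v\|\mid W_k,W_v]=E\Big[E[\|f_v\|\mid W_{\le k},W_v]\ \Big|\ W_{\ge k}\Big].$$

The inner conditioning increases with $k$ and the outer one decreases. Two applications of Doob's $L^2$ inequality give $EM_v^2\le16E\|f_v\|^2$. So the products sum to at most $16p_j$.

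Thus $p_j\,\mathcal D(\{g=j\})\le34\varepsilon^{-3}p_j$. Summing over $j$ completes the proof. ∎

### A.7 Proof of Corollary 1

We have $D(P_{kv}\|P^0_{kv})=J_{kv}(g)$. Let the test reject with probability $x$ under $P_{kv}$ and with probability $x_0\le\delta$ under $P^0_{kv}$. By data processing and $\varphi(u)\ge(\sqrt u-1)^2$,

$$(\sqrt x-\sqrt{x_0})^2\le nJ_{kv}(g).$$

Hence $x\le2\delta+2nJ_{kv}(g)$. The expected number of rejections is therefore at most $2\delta\binom N2+2n\,\mathcal D(g)$. For $\delta\le1/8$, this reaches $\frac12\binom N2$ only if $n\,\mathcal D(g)\ge N(N-1)/16$. ∎
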